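# Discriminative Posteriors That Are Consistent for Every Model Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction of a class from covariates with a model family that may be incorrect. Salojärvi, Puolamäki, Savia and Kaski derived the discriminative posterior from six axioms, and stated that its predictive distribution is consistent for the conditional likelihood. We show that this fails for some families, and that it can be made true for all families by weakening the sixth axiom. With smoothness also removed, the axioms describe the posteriors that weight the prior by $\exp(-g(L))$, where $L$ is the negative conditional log-likelihood and $g$ is an increasing link. If $g(t)/\sqrt t$ tends to $\kappa$, the predictive distribution is consistent for every family, prior and data distribution if and only if $\kappa\le2$. For finite $\kappa$, the worst-case limiting risk is exactly $\max\{1,\kappa^2/4\}$ times that of the best model. The guarantees hold almost surely, involve no averaging over sample sizes, and assume only that the best risk is finite.

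## 1 Introduction

Our goal is a posterior that predicts the class $c$ of a vector $\mathbf x$ asymptotically as well as the best model in a given family, however large or incorrect the family is. Predictions are scored by their conditional log-likelihood.

Salojärvi et al. [19] approached this problem axiomatically. Their main theorem states that six axioms lead to the posterior $p(\theta)\prod_i p(c_i\mid\mathbf x_i,\theta)$, and that its predictive distribution is consistent. Their proof concerns the form of the posterior. It produces an undetermined monotone transformation, which is fixed by convention and by the sixth axiom. Consistency is not proved separately.

Other work obtains concentration of the posterior for incorrect families under entropy, sieve or prior summability conditions [8, 15, 18, 20]. Without such conditions the posterior can favor poor models [9, 11]. The usual remedy is to raise the likelihood to a power below one. This gives Hellinger consistency for correct families [21, 22], but bounds on the excess log-loss use further conditions on the tails of the loss [10]. Averaging the predictive distributions over all smaller sample sizes gives consistency in expectation without conditions [3]. That predictor depends on the order of the data, however, and so violates the axioms.

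We show that the monotone transformation in [19] decides whether the posterior is consistent, and we find where the boundary lies. The extreme consistent choice is the *square-root posterior*, which weights the prior by

$$\exp\Big(-2\sqrt{-\textstyle\sum_i\log p(c_i\mid\mathbf x_i,\theta)}\Big).$$

It is consistent for every family, and it ceases to be so if 2 is replaced by any larger number. To our knowledge, neither this threshold nor an unconditional almost sure log-loss guarantee for a rule obeying the first five axioms has been given before.

Section 2 contains the definitions. Section 3 states the axioms and the theorem, with complete proofs in the Appendix. Section 4 treats finite samples and missing data. Section 5 gives examples, including the price in speed that every universally consistent rule must pay.

## 2 Aims and Definitions

The first claim below is due to Barron [3]. The second follows from Theorem 3.1, our main result.

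**Claim (Well-known).** For any model family, the expected risk of the usual predictive distribution, averaged over sample sizes, is asymptotically at most that of the best model.

**Claim (New).** For any model family, the risk of the square-root predictive distribution itself is asymptotically at most that of the best model, almost surely. No fixed power of the conditional likelihood has this property.

### 2.1 Setup

Observations $z_i=(c_i,\mathbf x_i)$ are i.i.d. from an arbitrary distribution $P$. There are finitely many classes, at least two, and $\mathbf x\in\mathbb R^d$. A *model* $\theta$ specifies a conditional distribution $p(c\mid\mathbf x,\theta)$, possibly through a joint density. The set $\Theta$ of all models contains every conditional distribution. The loss and cumulative loss of a model are

$$\ell_\theta(z)=-\log p(c\mid\mathbf x,\theta)\in[0,\infty],\qquad L_n(\theta)=\sum_{i=1}^n\ell_\theta(z_i).$$

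A *model family* is a measurable space $\overline\Theta\subseteq\Theta$ on which $\ell_\theta(z)$ is jointly measurable. A *prior* is any probability measure $\Pi$ on $\overline\Theta$.

### 2.2 Utility Function and Consistency

The risk of a conditional distribution $q$ is $R(q)=-E\log q(c\mid\mathbf x)$, and we write $R(\theta)=E\ell_\theta$. Let $H$ be the risk of the true conditional distribution. Then $R-H$ is the divergence $K_{COND}$ of [19]. The best risk visible to the prior is

$$R^*=\inf\{r:\Pi(R(\theta)<r)>0\}.$$

A *problem* is a triple $(\overline\Theta,\Pi,P)$ with $R^*<\infty$. It is *correct* if $R^*=H$. Given posteriors $\Pi_n$, the predictive distribution is

$$\hat p_n(c\mid\mathbf x)=\int p(c\mid\mathbf x,\theta)\,\Pi_n(d\theta).$$

Its risk is computed with the training data held fixed. We call the inference *consistent* if $\limsup_nR(\hat p_n)\le R^*$ almost surely. The definition uses an inequality because a mixture may be better than every model in the family.

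### 2.3 Linear versus Nonlinear Links

A *link* is a strictly increasing function $g:[0,\infty]\to[0,\infty]$ with $g(0)=0$ and

$$g(\lambda t)-g(t)\to\infty\quad(t\to\infty)\qquad\text{for every }\lambda>1.\tag{1}$$

It defines the posterior

$$\Pi_n(d\theta)=Z_n^{-1}e^{-g(L_n(\theta))}\,\Pi(d\theta),\qquad Z_n=\int e^{-g(L_n)}\,d\Pi .\tag{2}$$

Since $R^*<\infty$, Fubini's theorem gives $0<Z_n\le1$ almost surely. The posterior of [19] has $g(t)=t$, a power $A$ of the likelihood has $g(t)=At$, and the square-root posterior has $g(t)=2\sqrt t$.

## 3 Axiomatic Derivation and Consistency

**Theorem 3.1 (Consistent discriminative posteriors).**

(a) *An updating rule satisfies axioms 1–5 and 6′ below if and only if its weights are those of (2) for a link $g$.*

*Suppose further that $\kappa=\lim_{t\to\infty}g(t)/\sqrt t$ exists in $[0,\infty]$.*

(b) *If $\kappa<\infty$, then in every problem*

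$$\limsup_{n\to\infty}R(\hat p_n)\le\max\{1,\kappa^2/4\}\,R^*\quad\text{almost surely.}$$

*For every value of $R^*$ there is a problem in which equality holds almost surely.*

(c) *If $\kappa<\infty$, the rule is consistent in every correct problem. If $\kappa=\infty$, there is a correct problem in which $\limsup_nR(\hat p_n)=\infty$ almost surely.*

*In particular, the rule is consistent in every problem if and only if $\kappa\le2$.*

The axioms are numbered as in [19].

1. The posterior after data $D$ is proportional to $w(\theta\mid D)\,\Pi(d\theta)$. The weights lie in a set $W\subseteq[0,\infty)$, and $w(\theta\mid\emptyset)=1$.
2. Each model $\theta\in\Theta$ gives each observation a score $h(z,\theta)$.
3. Weights are updated by $w(\theta\mid D,z)=F(h(z,\theta),w(\theta\mid D))$. Each map $F(h,\cdot):W\to W$ is strictly increasing or identically zero.
4. Exchangeability: $F(h,F(h',w))=F(h',F(h,w))$ for all scores $h,h'$ and all $w\in W$.
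5. Agreement with the utility: for every $P$, if $R(\theta_1)<R(\theta_2)$ and $\varepsilon>0$, then $w(\theta_2\mid D)<\varepsilon\,w(\theta_1\mid D)$ with probability tending to one as the sample grows.

The first axiom makes explicit that the recursion acts on unnormalized densities, which we take relative to the prior. Even Bayes' rule needs the normalization to be done separately.

The second axiom places no restriction on the score. In particular, the score may depend on the margin of $\mathbf x$ in a joint density model.

The third axiom replaces the two derivatives assumed in [19] by monotonicity. Continuity is not required. The fourth is the functional equation solved in the appendix of [19].

The fifth axiom says that the better of two models eventually has the larger posterior mass, whatever positive prior masses they had. Nothing is required of models with equal risks.

The sixth axiom of [19] requires Bayes' rule whenever the covariate is fixed. We keep it only for observations that the model predicted with certainty:

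6′. If $p(c\mid\mathbf x,\theta)=1$, then $F(h(z,\theta),w)=w$.

The full sixth axiom forces $g(t)=t$, as one sees from a single observation and two models with losses $0$ and $t$. Then $\kappa=\infty$, so the consistency statement of [19] cannot hold for all families.

**Proof.** We outline the argument here and give the details in the Appendix.

**Proposition 3.2 (Form of the weights).** *Axioms 1–5 and 6′ imply that $w(\theta\mid D)=e^{-g(L_n(\theta))}$ for a link $g$. Every link arises in this way.*

The upper bounds compare the posterior with an arbitrary, possibly data-dependent, distribution $\rho$ on $\overline\Theta$. Put

$$C(\rho)=\int g(L_n)\,d\rho+\mathrm{KL}(\rho\,\|\,\Pi),\qquad \tau_s(\theta)=E\log(1+e^{\ell_\theta-s}).$$

If $R(\theta)<\infty$, then $\tau_s(\theta)\downarrow0$ as $s\to\infty$, by dominated convergence.

**Proposition 3.3 (Risk bound).** *Suppose $g(t)\ge a\sqrt t-\gamma$ for all $t$, where $a>0$ and $\gamma\ge0$. Fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $s>0$ and all $\rho$ with $C(\rho)<\infty$,*

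$$R(\hat p_n)\le\int\tau_s\,d\rho+\frac1{a^2n}\Big[C(\rho)+s+1+\gamma+\Big(\frac{a^2}4-1\Big)B+\frac52\log B+\log\frac{4+8a}\delta\Big]^2,\tag{3}$$

*where $B=\lceil C(\rho)+\log Z_n+s\rceil\ge1$. The expression in brackets is nonnegative on this event.*

Here $B$ measures how far the posterior is from $\rho$, and it can be of order $\sqrt n$. Its coefficient is nonpositive precisely when $a\le2$. In a correct problem $B/\sqrt n$ can be made arbitrarily small, so the coefficient does not matter. This gives the upper bounds for $\kappa>0$ (Section A.3). The case $\kappa=0$ is treated in Section A.4.

**Proposition 3.4 (Sharpness).** *Let $\bar\kappa=\limsup_{t\to\infty}g(t)/\sqrt t>0$ and $r_*\ge0$. Put $b=\bar\kappa^2r_*/4$ if $\bar\kappa<\infty$, and $b=\infty$ otherwise. There are a problem with a countable family, $H=0$ and $R^*=r_*$, and sequences $n_k\to\infty$ and $b_k\to b$, such that*

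$$\Pr\{R(\hat p_{n_k})\ge b_k\}\ge1/3\quad\text{for all }k.$$

*Moreover, $\limsup_nR(\hat p_n)\ge b$ almost surely.*

This gives equality in (b) for $\kappa>2$. For $\kappa\le2$ a family with one model gives equality. Taking $r_*=0$ gives the second statement of (c). $\square$

## 4 Finite Samples and Missing Data

**Claim (New).** The square-root posterior has a high-probability risk bound that involves only the model it is compared with. The bound remains valid when covariates are missing.

Take $g(t)=2\sqrt t$, $a=2$, $\gamma=0$ and a point mass $\rho$ in (3). With probability at least $1-\delta$, every atom $\theta$ of the prior and every $s>0$ satisfy

$$R(\hat p_n)\le\frac1{4n}\Big(U+\frac52\log U+\log\frac{20}\delta\Big)^2+\tau_s(\theta),\qquad U=2\sqrt{L_n(\theta)}+\log\frac1{\Pi\{\theta\}}+s+1.\tag{4}$$

We have used $B\le U$. The leading term is the empirical risk $L_n(\theta)/n$, with constant one.

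For example, take a uniform prior on $M$ models, the best of which has loss bounded by a constant. The others may have infinite risk. Set $s=\log n$ and apply Hoeffding's inequality to the best model. If $\log(M/\delta)\le\sqrt n$, then with probability at least $1-2\delta$,

$$R(\hat p_n)-R^*=O\big(\log(nM/\delta)/\sqrt n\big).\tag{5}$$

Missing components can be handled as in [19], by marginalizing the joint model to obtain $p(c\mid\mathbf x_{\rm obs},\theta)$. Regard the observed components and the missingness pattern together as the covariate. Our upper bounds use no structure of the covariate space and allow any $P$. They therefore hold for every i.i.d. missingness mechanism, even one that depends on the class or on the missing values. The benchmark $R^*$ is then the best risk of the marginalized models.

## 5 Examples

### 5.1 Implementation of the Square-Root Posterior

With the score $h=p(c\mid\mathbf x,\theta)$, the update is

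$$F(h,w)=\exp\big(-\sqrt{(\log w)^2-4\log h}\,\big).$$

The Metropolis–Hastings sampler of [19] needs only the replacement of $L_n$ by $2\sqrt{L_n}$ in the acceptance ratio. The classical identity

$$e^{-2\sqrt t}=\frac1{\sqrt\pi}\int_0^\infty e^{-At}A^{-3/2}e^{-1/A}\,dA$$

shows that this rule integrates over the exponent $A$ that [19] sets to one.

The link $2\sqrt{1+t}-2$ also has $\kappa=2$, and its update is smooth on $(0,1]^2$. Consistent rules therefore exist under the original smoothness axiom as well.

### 5.2 Failure of the Linear Link with Bounded Losses

Proposition 3.4 uses very small probabilities. The following toy example shows that excluding them does not rescue the link $g(t)=t$.

Let $x$ be uniform on $[0,1]$. There are two classes, and class 1 has probability $3/4$ independently of $x$. Let $\xi_1,\xi_2,\dots$ be the Rademacher functions, which are independent random signs, and set

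$$p(1\mid x,\theta_0)=\tfrac12,\qquad p(1\mid x,\theta_j)=\tfrac34+\tfrac15\xi_j(x)\quad(j\ge1).$$

All class probabilities lie in $[0.05,0.95]$. Direct calculation gives $H<0.57$, $R(\theta_0)=\log2$, and $R(\theta_j)>\log2+0.02$ for $j\ge1$.

**Proposition 5.1.** *For some prior that gives positive mass to every model in this family, the link $g(t)=t$ satisfies $\limsup_nER(\hat p_n)>R^*$ and is not consistent.*

The proof is in Section A.6. By Theorem 3.1, the square-root posterior with the same prior is consistent.

### 5.3 The Price of Consistency

**Proposition 5.2.** *Suppose a link is consistent in every problem. For each large $n$ there is a problem with two models, a uniform prior and losses in $[1,2]$ almost surely, in which $R(\hat p_n)-R^*\ge1/(25\sqrt n)$ almost surely.*

**Proof.** Proposition 3.4 gives $\bar\kappa\le2$, so $g(2n)\le3\sqrt n$ for large $n$. Divide $[n,2n]$ into $m=\lceil\sqrt n\rceil$ equal intervals. On one of them, say $[nr,n(r+1/m)]$, the link increases by at most 3.

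Let the class always be 1, and take two models with constant losses $r$ and $r+1/m$. The worse model has posterior mass $v\ge(1+e^3)^{-1}>1/22$. Hence

$$R(\hat p_n)-R^*=-\log\big(1-v(1-e^{-1/m})\big)\ge\frac v{m+1}\ge\frac1{25\sqrt n}$$

for large $n$. $\square$

Thus the dependence on $n$ in (5) is optimal, up to a logarithm, among the rules that satisfy the axioms and are always consistent.

## 6 Discussion

We have found three regimes. Links with $\kappa\le2$ are always consistent. Links with $2<\kappa<\infty$ are consistent for correct families, and lose exactly the factor $\kappa^2/4$ in the worst incorrect family. Links with $\kappa=\infty$, including all fixed powers of the likelihood, can fail even in a correct problem.

Later axiomatic treatments of loss-based updating arrive at a linear link [6, 14]. The axioms of [14] include invariance of the posterior under adding a constant to the loss. In (2) this reads $g(t+u)=g(t)+g(u)$, which makes $g$ linear. Theorem 3.1 shows that, within (2), this invariance is incompatible with consistency for all families.

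The closest recent guarantees for unaveraged predictors concern bounded losses. Høgsgaard, Rebeschini and Wegel [12] obtain the rate $(\log M)/n$ in expectation for exponential weights over $M$ models, with a bounded, Lipschitz and strongly convex loss. Zhu, Ohannessian and Srebro [23] obtain consistency in classification error when the regularization grows suitably with the sample size. Neither result covers unrestricted log-loss. The rate of [12] is faster than ours where it applies.

Several ingredients are borrowed. Taking a square root to avoid tuning appears in the square-root lasso [5], and is related to self-confident learning rates [2] and to mixing over learning rates [16]. Section A.1 follows Hölder's method for ordered semigroups [13]; for solutions of such functional equations without derivatives, see [1]. Section A.2 uses the PAC-Bayesian change of measure [7, 17], and adds a truncation level chosen so that the normalizing constant cancels. The counterexamples use large blocks of models in the manner of [4, 9]. Proposition 5.1 exploits the hypercompression described in [11].

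The results have limits. When $g(t)/\sqrt t$ has no limit, we have shown that $\bar\kappa\le2$ is necessary, but we have not characterized the consistent links. The proofs use nonnegativity of the loss, so they do not cover unbounded densities of a continuous response. Finally, with a nonlinear link the weights must be carried along: restarting with the posterior as a new prior gives a different result.

## Appendix A: Proofs

We write $R_B(\theta)=E\min\{\ell_\theta,B\}$ for the truncated risk.

### A.1 The Axioms Make the Weight a Function of the Cumulative Loss

**Proof of Proposition 3.2.** Call a pair $u=(z,\theta)$ a *step*. It has the covariate of $z$, the loss $\ell(u)=\ell_\theta(z)$, and the map $F(h(z,\theta),\cdot)$.

Let $\sigma$ be a finite formal sum of steps, possibly with different models. Write $L(\sigma)$ for its total loss and $w(\sigma)$ for the result of applying its maps to 1. By axiom 4 the order is immaterial. Write $\sigma\preceq\sigma'$ if $w(\sigma)\ge w(\sigma')$, and $\sigma\prec\sigma'$ if the inequality is strict.

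The maps are nondecreasing and commute, so $\sigma\preceq\sigma'$ implies $\sigma+\sigma''\preceq\sigma'+\sigma''$. Relations $\preceq$ can therefore be added. In particular, $k\sigma\prec k\sigma'$ implies $\sigma\prec\sigma'$.

*(i) Steps at the same observation $z$.* If $\ell(u)<\ell(u')$, axiom 5 with $P$ concentrated at $z$ gives $nu\prec nu'$ for large $n$. Hence $u\prec u'$. A step of zero loss acts as the identity by axiom 6′, so $0\preceq u$ for every step.

*(ii) Steps at different covariates.* Let $u,u'$ have observations $z,z'$ with different covariates. We claim that, for positive integers $m,m'$,

$$m\ell(u)<m'\ell(u')\quad\Longrightarrow\quad mu\prec m'u'.\tag{6}$$

Choose finite numbers $\ell_1>\ell(u)$ and $\ell_2<\ell(u')$ with $m\ell_1<m'\ell_2$. Take models $\theta_1,\theta_2$ whose losses at $(z,z')$ are $(\ell_1,0)$ and $(0,\ell_2)$. Put $u_1=(z,\theta_1)$ and $u_2=(z',\theta_2)$.

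Let $P$ give mass $\alpha$ to $z$ and $1-\alpha$ to $z'$. Take $\alpha>m/(m+m')$ close enough to this ratio that $\alpha\ell_1<(1-\alpha)\ell_2$. In a sample of size $n=k(m+m')$, let $N$ count the occurrences of $z$. With probability tending to one, $N\ge km$ and, by axioms 5 and 6′, $Nu_1\prec(n-N)u_2$. For such a sample, (i) gives

$$kmu\preceq Nu_1\prec(n-N)u_2\preceq km'u'.$$

This proves (6).

*(iii) Arbitrary sums.* Suppose $L(\sigma)<L(\sigma')$. Take a step $u_0$ with loss $\varepsilon>0$ at a covariate occurring in neither sum. By (6), each term $u$ of $\sigma$ satisfies $u\preceq(\lfloor\ell(u)/\varepsilon\rfloor+1)u_0$. Each term $u'$ of $\sigma'$ satisfies $ju_0\preceq u'$ whenever $j=0$ or $j\varepsilon<\ell(u')$.

For small $\varepsilon$, adding these relations gives integers $0\le m<m'$ with $\sigma\preceq mu_0$ and $m'u_0\preceq\sigma'$. A step $\bar u$ with loss $(m+\frac12)\varepsilon$ at a further covariate satisfies $mu_0\preceq\bar u\prec m'u_0$. Thus

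$$L(\sigma)<L(\sigma')\quad\Longrightarrow\quad w(\sigma)>w(\sigma').\tag{7}$$

*(iv) Equal losses.* For each $t\in(0,\infty)$ take a step $u^t$ of loss $t$. By (7), $w(u^t)>w(u^{t+1})\ge0$, so its map is strictly increasing. Suppose $L(\sigma)=L(\sigma')<\infty$ but $w(\sigma)<w(\sigma')$. The open intervals

$$\big(w(\sigma+u^t),\,w(\sigma'+u^t)\big),\qquad t>0,$$

are then nonempty, and they are disjoint by (7). This is impossible, as there are uncountably many of them. Hence $w=e^{-g(L)}$ for finite $L$, where $g$ is finite and strictly increasing, and $g(0)=0$.

*(v) Growth.* Axiom 5, for a point mass and models with losses 1 and $\lambda'>1$, gives $g(\lambda'n)-g(n)\to\infty$. If $\lambda>\lambda'$ and $n=\lceil t\rceil$, then $g(\lambda t)-g(t)\ge g(\lambda'n)-g(n)$ for large $t$. This proves (1). In particular $g$ is unbounded, and (7) forces $w=0$ when $L=\infty$.

Conversely, given a link, take $W=\{e^{-g(t)}:t\in[0,\infty]\}$, $h(z,\theta)=\ell_\theta(z)$ and $F(h,e^{-g(t)})=e^{-g(t+h)}$. Only axiom 5 needs checking. Choose $R(\theta_1)<r<r'<R(\theta_2)$. By the law of large numbers, the ratio of the weights is eventually at most $e^{g(nr)-g(nr')}$, which tends to zero by (1). $\square$

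### A.2 Truncation Bounds the Risk of the Predictive Distribution

**Lemma A.1.** *Let $B>0$ and $\mu=nR_B(\theta)$. For $0\le v\le\sqrt\mu$,*

$$\Pr\{L_n(\theta)\le v^2\}\le e^{-(\sqrt\mu-v)^2/B}.\tag{8}$$

*If $B\ge1$ and $a>0$, then*

$$E\,e^{a\sqrt\mu-a\sqrt{L_n(\theta)}}\le(1+2a)\sqrt B\,e^{a^2B/4}.\tag{9}$$

**Proof.** For $y\in[0,1]$ and $\lambda\ge0$, convexity gives $e^{-\lambda y}\le1-(1-e^{-\lambda})y\le1-\lambda y/(1+\lambda)$. Apply this to $y=\min\{\ell_\theta,B\}/B$. Independence and Markov's inequality give

$$\Pr\{L_n(\theta)\le v^2\}\le\exp\Big(\frac{\lambda v^2}B-\frac{\lambda\mu}{(1+\lambda)B}\Big).$$

The choice $1+\lambda=\sqrt\mu/v$ proves (8). For $v=0$, let $\lambda\to\infty$.

Next, $Ee^{-a\sqrt{L_n}}=\int_0^\infty ae^{-av}\Pr\{L_n\le v^2\}\,dv$. Split the integral at $\sqrt\mu$ and substitute $y=\sqrt\mu-v$ in the lower part. The left side of (9) is then at most

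$$1+a\int_{\mathbb R}e^{ay-y^2/B}\,dy=1+a\sqrt{\pi B}\,e^{a^2B/4}.$$

This implies (9). $\square$

**Lemma A.2.** *If $s>0$ and $\mathrm{KL}(\rho\,\|\,\Pi_n)+s\le B<\infty$, then*

$$R(\hat p_n)\le\int R_B\,d\Pi_n+\int\tau_s\,d\rho .$$

**Proof.** Fix an observation, and let $\hat p$ be the predictive probability of its class. Write

$$-\log\hat p=-\log(\hat p+e^{-B})+\log(1+e^{-B}/\hat p).$$

Since $\hat p+e^{-B}\ge\int e^{-\min\{\ell_\theta,B\}}d\Pi_n$, Jensen's inequality bounds the first term by $\int\min\{\ell_\theta,B\}\,d\Pi_n$.

Changing measure to $\rho$ and applying Jensen's inequality gives $-\log\hat p\le\int\ell_\theta\,d\rho+\mathrm{KL}(\rho\,\|\,\Pi_n)$. Therefore $e^{-B}/\hat p\le\exp(\int\ell_\theta\,d\rho-s)$. The function $y\mapsto\log(1+e^y)$ is increasing and convex, so the second term is at most $\int\log(1+e^{\ell_\theta-s})\,d\rho$. Integrate over the observation. $\square$

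**Proof of Proposition 3.3.** For each integer $B\ge1$, integrate (9) over the prior and apply Markov's inequality at level $\delta/(B(B+1))$. These levels sum to $\delta$. Hence, with probability at least $1-\delta$, every integer $B\ge1$ satisfies

$$\int e^{a\sqrt{nR_B}}\,d\Pi_n\le\frac{e^\gamma}{Z_n}\int e^{a\sqrt{nR_B}-a\sqrt{L_n}}\,d\Pi\le\frac{2(1+2a)B^{5/2}e^{\gamma+a^2B/4}}{\delta Z_n}.$$

The function $y\mapsto\cosh(a\sqrt y)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. It lies between $\frac12e^{a\sqrt y}$ and $e^{a\sqrt y}$. Jensen's inequality thus gives

$$a\Big(n\int R_B\,d\Pi_n\Big)^{1/2}\le\gamma+\frac{a^2B}4-\log Z_n+\frac52\log B+\log\frac{4+8a}\delta.\tag{10}$$

By (2), $\mathrm{KL}(\rho\,\|\,\Pi_n)=C(\rho)+\log Z_n$. The integer $B$ in the proposition is therefore at least 1 and meets the condition of Lemma A.2. It also satisfies $-\log Z_n\le C(\rho)+s+1-B$. Substitute this in (10) and apply Lemma A.2. $\square$

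### A.3 The Upper Bounds Hold for $0<\kappa<\infty$

Fix $r>R^*$ and $\varepsilon>0$. For a sufficiently large fixed $s$, the set

$$G=\{\theta:R(\theta)<r,\ \tau_s(\theta)\le\varepsilon\}$$

has positive prior mass. Put $G_n=\{\theta\in G:L_n(\theta)\le nr\}$. The strong law, Fubini's theorem and dominated convergence give $\Pi(G_n)\to\Pi(G)$ almost surely. With $\rho_n=\Pi(\cdot\mid G_n)$, we have almost surely, for large $n$,

$$\int\tau_s\,d\rho_n\le\varepsilon,\qquad C(\rho_n)\le g(nr)+O(1),\qquad Z_n\ge\tfrac12\Pi(G)e^{-g(nr)}.\tag{11}$$

These facts hold for every link.

Let $0<a<\kappa$. Then $g(t)\ge a\sqrt t-\gamma$ for some $\gamma\ge0$. Use Proposition 3.3 with $\rho_n$ and $\delta=n^{-2}$. By the Borel–Cantelli lemma, (3) holds almost surely for all large $n$. Also $B\le C(\rho_n)+s+1=O(\sqrt n)$, so the logarithmic terms in (3) are $O(\log n)$.

If $a\le2$, discard the term $(a^2/4-1)B$. This gives

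$$\limsup_nR(\hat p_n)\le\varepsilon+\kappa^2r/a^2.$$

Let $a\uparrow\min\{\kappa,2\}$, $r\downarrow R^*$ and $\varepsilon\downarrow0$ along sequences. This proves the inequality in (b).

Now suppose the problem is correct. Let $L_n^0$ be the cumulative loss of the true conditional distribution, so that $L_n^0/n\to H$ almost surely. We have $Ee^{L_n^0-L_n(\theta)}\le1$ for every $\theta$. Markov's inequality and the Borel–Cantelli lemma give $\int e^{-L_n}d\Pi\le n^2e^{-L_n^0}$ eventually, almost surely. For $0<H'<H$, splitting $Z_n$ according to whether $L_n>nH'$ yields

$$Z_n\le e^{-g(nH')}+n^2e^{nH'-L_n^0}.$$

The last term is exponentially small in $n$. Hence $\limsup_nn^{-1/2}\log Z_n\le-\kappa\sqrt H$, which is also true when $H=0$. By (11),

$$\limsup_nB/\sqrt n\le\kappa(\sqrt r-\sqrt H).$$

For every $0<a<\kappa$, inequality (3) now gives

$$\limsup_nR(\hat p_n)\le\varepsilon+\frac{\kappa^2}{a^2}\Big[\sqrt r+\frac{a^2}4(\sqrt r-\sqrt H)\Big]^2.$$

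Let $r\downarrow H$, $a\uparrow\kappa$ and $\varepsilon\downarrow0$. This proves the first statement of (c) for $\kappa>0$. $\square$

### A.4 Links with $\kappa=0$ Are Consistent

Keep $r$, $\varepsilon$, $s$ and $\rho_n$ as in (11), and take $B=\sqrt n$. Since $\mathrm{KL}(\rho_n\,\|\,\Pi_n)\le C(\rho_n)=o(\sqrt n)$, Lemma A.2 gives $R(\hat p_n)\le\varepsilon+\int R_B\,d\Pi_n$ eventually. Fix $\lambda>1$ and divide the integral into three parts.

First, the models with $R_B\le\lambda^2r$ contribute at most $\lambda^2r$.

Second, consider the models with $R_B>\lambda^2r$ and $L_n<nR_B/\lambda$. By (8), a given model belongs to this set with probability at most $e^{-\eta\sqrt n}$, where $\eta=r(1-\lambda^{-1/2})^2>0$. By Markov's inequality and the Borel–Cantelli lemma, the set eventually has prior mass at most $n^2e^{-\eta\sqrt n}$. We have $R_B\le\sqrt n$, and $1/Z_n\le e^{o(\sqrt n)}$ by (11). The contribution therefore tends to zero almost surely.

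Third, consider the models with $R_B>\lambda^2r$ and $L_n\ge nR_B/\lambda$. By (1), $g(2t)\ge g(t)+\log2$ for large $t$. If $2^j\lambda^2r<R_B\le2^{j+1}\lambda^2r$ with $j\ge0$, then $L_n\ge2^j\lambda nr$. For large $n$, uniformly in $j$, it follows that

$$R_B\,e^{-g(L_n)}\le2\lambda^2r\,e^{-g(\lambda nr)}.$$

By (11), the contribution is $O(e^{g(nr)-g(\lambda nr)})$, which tends to zero by (1).

Thus $\limsup_nR(\hat p_n)\le\varepsilon+\lambda^2r$ almost surely. Let $\lambda\downarrow1$, $r\downarrow R^*$ and $\varepsilon\downarrow0$. $\square$

### A.5 The Factor $\kappa^2/4$ Is Attained

**Proof of Proposition 3.4.** Let $x$ be uniform on $[0,1]$ and let the class always be 1, so that $H=0$. We describe a model by its loss on class 1, and give the remaining probability to class 2.

Put $r_k=r_*+1/k$. Choose finite numbers $0<a_k<\bar\kappa\sqrt{r_k}$ with $a_k^2/4\to b$, and set $b_k=a_k^2/4-1/k$. Since $g$ is monotone, for each $k$ there are arbitrarily large integers $n$ with

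$$g(nr_k)\ge a_k\sqrt n.\tag{12}$$

We construct blocks of models recursively, with unnormalized prior masses. Start with $v_1=1/4$. Given $v_k$ and the earlier blocks, take a large $n$ satisfying (12), and put

$$M=\lceil e^{a_k\sqrt n/2}\rceil,\qquad\varepsilon=1-M^{-1/n}.$$

For fixed $k$ we have $\varepsilon\sim a_k/(2\sqrt n)$ as $n\to\infty$. Choose independent sets $S_1,\dots,S_M\subset[0,1]$, each of measure $\varepsilon$. Block $k$ consists of:

- one model with constant loss $r_k$, of mass $v_k$;
- for each $j\le M$, a model with loss $nr_k$ on $S_j$ and zero loss elsewhere, of mass $v_k/M$.

Fix $n=n_k$, larger than the earlier sample sizes, so that three conditions hold.

1. The risk $\varepsilon nr_k$ of the nonconstant models exceeds $r_1$.
2. With probability at least $0.99$, every model in an earlier block has $L_n\ge nr_k$. This is possible because these models are finitely many and have risks above $r_k$.
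3. The following inequality holds:

$$-\varepsilon\log\big(e^{-nr_k}+2Me^{-a_k\sqrt n}/v_k\big)\ge b_k.\tag{13}$$

The third condition is possible because the left side of (13) tends to $a_k^2/4$ as $n\to\infty$.

Finally set $v_{k+1}=\frac12v_ke^{-a_k\sqrt{n_k}}$. The total mass is at most 1, and the blocks after the $k$th have mass at most $e^{-a_k\sqrt{n_k}}$. Normalizing gives a prior with $R^*=r_*$ and does not change the posterior.

Consider a sample of size $n=n_k$. Each $S_j$ is missed with probability $(1-\varepsilon)^n=1/M$, independently of the other sets. Exactly one set is missed with probability $(1-1/M)^{M-1}\ge1/e$. This event and the event in condition 2 occur together with probability at least $1/e-0.01>1/3$.

When both occur, the model whose set was missed has $L_n=0$, and its unnormalized posterior mass is $v_k/M$. Every other model in the first $k$ blocks has $L_n\ge nr_k$. By (12) and the bound on the later blocks, all other models together have unnormalized posterior mass at most $2e^{-a_k\sqrt n}$. On the missed set, therefore,

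$$\hat p_n(1\mid x)\le e^{-nr_k}+2Me^{-a_k\sqrt n}/v_k.$$

That set has measure $\varepsilon$, and the loss elsewhere is nonnegative. By (13), $R(\hat p_n)\ge b_k$.

The event that $R(\hat p_{n_k})\ge b_k$ for infinitely many $k$ thus has probability at least $1/3$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage zero–one law. $\square$

### A.6 The Linear Link Fails in the Toy Example

**Proof of Proposition 5.1.** Fix an integer $J$ with $2J(0.02)^2/9>\log4$. Put $v_1=1/4$. Recursively choose strictly increasing integers $n_k\ge k\log(1/v_k)$, and set $v_{k+1}=\frac12v_k2^{-Jn_k}$. Divide $\theta_1,\theta_2,\dots$ into consecutive blocks of sizes $4^{n_k}$. Spread mass $v_k$ uniformly over block $k$, and give the remaining mass to $\theta_0$. Then $R^*=\log2$. Below, $n=n_k$ and $k\to\infty$.

Given the first $n$ class labels, the likelihoods $e^{-L_n(\theta_j)}$ in block $k$ are independent and lie in $[0,1]$. Their common mean is the true likelihood $e^{-L_n^0}$. By Chebyshev's inequality, their average differs from this mean by more than $e^{-0.65n}$ with probability at most $e^{1.3n}4^{-n}\to0$. Since $L_n^0/n\to H<0.57$, with probability tending to one,

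$$Z_n\ge v_ke^{-0.6n}.$$

All losses lie in $[0,3]$, and the first $k$ blocks contain at most $2\cdot4^n$ models. By Hoeffding's inequality and the choice of $J$, with probability tending to one all of these models have $L_{Jn}\ge Jn\log2$. The later blocks have prior mass at most $2^{-Jn}$. On this event,

$$Z_{Jn}\le2\cdot2^{-Jn}.$$

For the linear link, $Z_{m+1}/Z_m=\hat p_m(c_{m+1}\mid x_{m+1})$. Also $0\le-\log Z_m\le3m$, so the exceptional events contribute $o(n)$ to the expectations. Hence

$$\sum_{m=n}^{Jn-1}\big(ER(\hat p_m)-\log2\big)=E\log\frac{Z_n}{Z_{Jn}}-(J-1)n\log2\ge(\log2-0.6-o(1))\,n.$$

It follows that $\limsup_mER(\hat p_m)\ge\log2+0.09/(J-1)$. The risks are bounded, so consistency would imply $\limsup_mER(\hat p_m)\le\log2$ by Fatou's lemma. The rule is therefore not consistent. $\square$
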